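\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Normal}{\mathcal N}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
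\newtheorem{definition}{Definition}[section]

\title{A sharp minimax exponent for the number of districts needed to
certify persistent widening over long follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Showing that an achievement gap widened in every year becomes harder as
years are added. Empirical Bayes methods compensate by pooling school
districts. We determine how many districts this takes when the false
discovery rate (FDR) must be at most $q$ for every fixed configuration
of effects. We observe $m$ independent Gaussian vectors of $d$ annual
changes, whose known covariance matrices have a bounded number of
nonzero entries per row. In a fraction at least $\pi_1\in(0,1)$ of the
districts, every true change is at least $\mu$ standard errors. The
other districts are arbitrary. Let $d\to\infty$, with $\mu$ bounded away
from zero and $\mu^2/(2\log d)\to r<1$. We prove that the minimax power
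has a phase transition at $\log m=d^{\alpha_*(r)}$. With a smaller
exponent it tends to $q$, the power of a coin toss. With a larger
exponent it tends to $\min\{1,q/(1-\pi_1)\}$, the most that a Bayes
oracle can guarantee. The exponent $\alpha_*(r)$ is elementary for
$r\ge1/8$ and is otherwise determined by a planar obstacle problem. For
fixed $\mu$, the critical number of districts is $\exp(d^{1/2+o(1)})$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A school district in which disadvantaged students fall further behind
every year is a greater concern than one with a single bad year.
\citet{gang2026} search for such districts in the Stanford Education
Data Archive (SEDA). They observe $d=3$ annual changes in the
mathematics gap for each of $m=5{,}600$ districts, and they test the
union null that at least one change is nonpositive. Their stated
objective is to maximize the expected number of true discoveries while
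controlling the false discovery rate (FDR; \citealp{benjamini1995}) for
every fixed collection of effects. The same problem arises when a
response must increase at every dose, or an effect must replicate in
every study \citep{benjamini2008,heller2014}.

The standard approach applies the Benjamini--Hochberg (BH) procedure to
the largest of the $d$ one-sided $p$-values in each district. It needs
every observed change to be convincingly positive, and hence true
changes of about $\sqrt{2\log d}$ standard errors. Empirical Bayes
methods aim to do better by learning from the other districts
\citep{efron2001,sun2007}. If most districts are known to be persistent,
little evidence is needed from any one of them.

The difficulty is to use such information without losing validity.
Knockoff and masking methods do so through symmetry
\citep{barber2015,lei2018}, and have been adapted to union nulls by
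\citet{dai2023}, \citet{deng2024} and \citet{gang2026}. \citet{liu2026}
treat composite nulls with asymptotic FDR control. \citet{heller2021} and
\citet{nie2023} characterize the optimal rules when the distribution of
effects is known. These results do not say how much can be learned about
a union null when $d$ is large. \citet{gang2026} list longer follow-up as
an open direction, because the grid on which they fit the distribution
of effects has size exponential in $d$. It is natural to ask whether such
a cost belongs to their method or to the problem.

In this paper, we answer that question in the minimax sense, for
independent Gaussian districts whose known covariance matrices have a
bounded number of nonzero entries per row. This includes the tridiagonal
covariance of the SEDA changes. Suppose that a fraction at least
$\pi_1\in(0,1)$ of the districts have all changes at least $\mu$ standard
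errors, where $\mu$ is bounded away from zero and
$\mu^2/(2\log d)\to r<1$ as $d\to\infty$. Nothing is assumed about the
other districts. We show that the critical number of districts is
\[
 m=\exp\{d^{\alpha_*(r)+o(1)}\},\qquad
 \alpha_*(r)=
 \begin{cases}
 \{1-\sqrt{r(2-r)}\}/2,&1/5\le r<1,\\
 (1-2r)/3,&1/8\le r\le1/5,\\
 1/2,&r=0.
 \end{cases}
\]
For $0<r<1/8$, the exponent is determined by an obstacle problem. Below
the critical exponent, no valid procedure has asymptotically better
worst-case power than a coin toss. Above it, a procedure with
finite-sample FDR control attains the worst-case power of the Bayes
oracle. At a fixed signal-to-noise ratio, the cost of pooling is
therefore exponential in $d^{1/2+o(1)}$.

The closest work in spirit concerns population recovery. There,
estimating the frequency of one binary string of length $d$ from samples
with randomly flipped bits takes $\exp\{\Theta(d^{1/3})\}$ samples at
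constant accuracy \citep{polyanskiy2017,de2020}. Our effects are real
numbers, so both states of a coordinate are composite, and the
corresponding exponent is $1/2$. Our procedure builds on approximate
inclusion--exclusion \citep{linial1990,nisan1994}. Our lower bound uses
moment matching and its duality with polynomial approximation
\citep{lepski1999,wu2019}. Both also use a one-dimensional lemma related
to sparse signal detection \citep{ingster1997,donoho2004} and to
inference under one-sided constraints
\citep{blanchard2018,carpentier2021}.

Section~\ref{sec:formulation} formulates the problem.
Section~\ref{sec:method} defines the exponent and constructs the
procedure. Section~\ref{sec:optimality} states the phase transition, and
Section~\ref{sec:discussion} discusses its scope. The proofs are in the
appendix.

\section{Problem formulation}
\label{sec:formulation}

District $i=1,\ldots,m$ has a fixed vector $\Delta^{(i)}\in\R^d$ of true
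annual changes. We observe
\begin{equation}
 X^{(i)}\sim\Normal_d(\Delta^{(i)},\Sigma^{(i)}),
 \qquad\text{independently for }i=1,\ldots,m.
 \label{eq:model}
\end{equation}
Throughout, each $\Sigma^{(i)}$ is known and positive definite, and has
at most $w$ nonzero off-diagonal entries in each row, where $w$ is fixed.
These entries may have either sign. Independent studies give $w=0$, and
adjacent differences of independent annual estimates give $w=2$. We write
$\kappa=w+1$.

The null districts, and the districts that are persistent with margin
$\mu>0$, are
\[
 \mathcal H_0=\Bigl\{i:\min_j\Delta^{(i)}_j\le0\Bigr\},\qquad
 \mathcal H_\mu=\Bigl\{i:\min_j
   \Delta^{(i)}_j\big/(\Sigma^{(i)}_{jj})^{1/2}\ge\mu\Bigr\}.
\]
A procedure returns a possibly randomized set $\widehat S$, with false
discovery proportion
$\FDP(\widehat S)=|\widehat S\cap\mathcal H_0|/(|\widehat S|\vee1)$. Fix
$q\in(0,1)$. As in \citet{gang2026}, we require
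$\FDR(\widehat S)=\E\FDP(\widehat S)\le q$ for every choice of
$\Delta^{(1)},\ldots,\Delta^{(m)}$, and we call such a procedure
\emph{valid}. For fixed $\pi_1\in(0,1)$, the minimax power is
\begin{equation}
 \mathcal P_{m,d}
 =\sup_{\widehat S\text{ valid}}\
  \inf_{\Delta:\,|\mathcal H_\mu|\ge\pi_1m}\
  \frac{\E|\widehat S\cap\mathcal H_\mu|}{|\mathcal H_\mu|}.
 \label{eq:minimax}
\end{equation}
The procedure may depend on $\mu$, $\pi_1$ and the covariance matrices.
Selecting all districts with probability $q$, and none otherwise, is
valid. Thus $\mathcal P_{m,d}\ge q$, and a limit equal to $q$ means that
the data are of no help in the worst case.

We study long follow-up, with $m=m_d$ and $\mu=\mu_d$ such that
\begin{equation}
 d\to\infty,\qquad \liminf\mu>0,\qquad
 \frac{\mu^2}{2\log d}\to r\in[0,\infty).
 \label{eq:regime}
\end{equation}

When considering one district, we drop the index $i$ and use the
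reversed, standardized coordinates
\begin{equation}
 Y_j=\mu-X_j/\Sigma_{jj}^{1/2},\qquad
 \theta_j=\mu-\Delta_j/\Sigma_{jj}^{1/2}.
 \label{eq:reverse}
\end{equation}
Then $Y\sim\Normal_d(\theta,\Gamma)$, where $\Gamma$ is the correlation
matrix of $X$. The district lies in $\mathcal H_\mu$ if all
$\theta_j\le0$, and in $\mathcal H_0$ if some $\theta_j\ge\mu$. A graph
of maximum degree $w$ can be colored with $\kappa$ colors. The
coordinates therefore split into $\kappa$ classes, within each of which
they are independent. We write $\phi$ for the standard normal density
and $Z$ for a standard normal variable.

\section{Calibration by approximate inclusion--exclusion}
\label{sec:method}

A mirror procedure estimates the number of false discoveries by counting
controls. We replace this count by a sum of signed \emph{control
weights}. The weight of a district has expectation near one if the
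district is null, and near zero if it lies in $\mathcal H_\mu$. The
weights themselves are large, and their size determines how many
districts must be averaged. Section~\ref{sec:exponent} defines the
exponent that governs this size. Section~\ref{sec:weights} constructs the
weights, and Section~\ref{sec:rule} gives the selection rule.

\subsection{The critical exponent}
\label{sec:exponent}

Let $\R_-=(-\infty,0]$. For $z\in\C$, let $\dist(z)$ be the distance from
$z$ to $\R_-$, and put $\psi(z)=\{1+\dist(z)^2\}/2$.

\begin{definition}
A subharmonic function $v$ on $\C$ is \emph{admissible} if $v\le\psi$
everywhere and $v\le0$ on $\R_-$. Let $V$ be the pointwise supremum of
the admissible functions, and set
\[
 B(x)=
 \begin{cases}
 V(x),&0\le x\le1/\sqrt2,\\
 \sqrt2\,x-x^2/2,&1/\sqrt2<x\le\sqrt2,\\
 1,&x>\sqrt2.
 \end{cases}
\]
For $0\le r<1$, the \emph{critical exponent} $\alpha_*(r)$ is the
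solution $a\in(0,1/2]$ of
\begin{equation}
 \frac{1-2a}{1-a}=B(x_a),\qquad x_a=\sqrt{\frac{2r}{1-a}}.
 \label{eq:critical}
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:exponent}
The function $B$ is continuous and nondecreasing, and
\eqref{eq:critical} has a unique solution. On $[0,1/2]$, its left side
exceeds its right side for $a<\alpha_*(r)$ and is smaller for
$a>\alpha_*(r)$. We have $\alpha_*(0)=1/2$ and
\[
 \alpha_*(r)=\frac{1-2r}3\quad\Bigl(\frac18\le r\le\frac15\Bigr),
 \qquad
 \alpha_*(r)=\frac{1-\sqrt{r(2-r)}}2\quad\Bigl(\frac15\le r<1\Bigr).
\]
For $0<r<1/8$, the exponent lies in $(1/4,1/2)$ and satisfies
\begin{equation}
 \frac{27}{32}\Bigl(\frac\pi4\Bigr)^4
 \le\frac{r\,\{1-\alpha_*(r)\}^3}{\{1-2\alpha_*(r)\}^4}\le\frac{27}{32}.
 \label{eq:exponent-bounds}
\end{equation}
\end{proposition}

The function $B$ describes how small a fraction of large means can be
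noticed among arbitrary nonpositive means. For a distribution $G$ on
$\R$, write $f_G=\int\phi(\cdot-\theta)\,dG(\theta)$. For two
distributions, define
\[
 \mathsf D(H,G)=\int\min(|\rho|,\rho^2)f_G,\qquad \rho=f_H/f_G-1.
\]

\begin{lemma}
\label{lem:scalar}
Fix $x>0$ and $b\in(0,1)$. The following statements hold for all
sufficiently large real $n$.
\begin{enumerate}
\item[(a)] If $b<B(x)$, there is a function $U:\R\to[-n,n]$ whose mean
$M(\theta)=\E U(\theta+Z)$ satisfies
\[
 \E U(\theta+Z)^2\le nM(\theta)\ \ (\theta\in\R),\quad
 M(\theta)\le1\ \ (\theta\le0),\quad
 M(\theta)\ge n^b\ \ (\theta\ge x\sqrt{\log n}).
\]
In particular, $M\ge0$.
\item[(b)] If $b>B(x)$, there are distributions $G$ on $\R_-$ and $H$ on
$\R$ with $H(\{x\sqrt{\log n}\})\ge n^{-b}$ and $\mathsf D(H,G)\le1/n$.
\end{enumerate}
\end{lemma}

For $1/\sqrt3\le x\le\sqrt2$, the relation $b=B(x)$ is the detection
boundary of \citet{ingster1997} and \citet{donoho2004}. Near zero, $B(x)$
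has order $\sqrt x$. This corresponds to the rate that
\citet{carpentier2021} obtain, up to constants, for estimating a minimum
effect.

\subsection{Control weights}
\label{sec:weights}

The null indicator is the indicator of a union of $d$ events.
Approximate inclusion--exclusion represents it, with small error, using
intersections of about $\sqrt d$ events. If at most $s$ of the events
occur, intersections of about $\sqrt s$ events suffice. We therefore
combine inclusion--exclusion with a screening step that removes districts
with many large $\theta_j$.

The construction has parameters $\mu'\in[0,\mu)$ and $s\ge1$, which are
specified in Appendix~\ref{app:weights}. Put $\eta=1/\log d$,
$\ell=\lceil\log d\rceil$ and $k=\lceil\sqrt{s/\eta}\,\rceil$. First, we
smooth the indicator of a large coordinate. Let $\zeta$ have density
proportional to $(\sin v/v)^{2\ell}$, and define
\begin{equation}
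 F(y)=\Prob\Bigl\{\zeta\le\frac{8y-4(\mu+\mu')}{\mu-\mu'}\Bigr\},
 \qquad F_I(y)=\prod_{j\in I}F(y_j),\quad I\subseteq\{1,\ldots,d\}.
 \label{eq:step}
\end{equation}
The function $F$ is band limited. As a result, $F_I(\theta)$ has the
bounded, covariance-adjusted, unbiased estimator $\widehat F_I(Y)$, where
\[
 \widehat F_I=\sum_{l\ge0}\frac{(-\mathcal L)^lF_I}{l!},\qquad
 \mathcal L=\frac12\sum_{j,j'}\Gamma_{jj'}\partial_j\partial_{j'}.
\]
Second, define the Fej\'er polynomial $p$, of degree $k-1$, and its
coefficients $c_l$ by
\begin{equation}
 p(s\sin^2v)=\Bigl(\frac{\sin kv}{k\sin v}\Bigr)^2,\qquad
 p(t)=\sum_{l=0}^{k-1}c_l\binom tl.
 \label{eq:fejer}
\end{equation}
Third, draw a screening set $\mathcal E$ by including each coordinate
independently with probability $\eta$. Let $J$ contain the coordinates
that are uncorrelated with every coordinate in $\mathcal E$. With $U$
from Lemma~\ref{lem:scalar}(a), the control weight is
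\begin{equation}
 W=1-T\sum_{I\subseteq J,\ |I|<k}c_{|I|}\widehat F_I(Y),\qquad
 T=\one\Bigl\{\sum_{j\in\mathcal E}U(Y_j)\le2\eta d\Bigr\}.
 \label{eq:weight}
\end{equation}
The screening sets are drawn independently of the data and across
districts. When $r=0$, we omit screening and take $T=1$ and
$J=\{1,\ldots,d\}$.

\begin{proposition}
\label{prop:weights}
Assume \eqref{eq:model} and \eqref{eq:regime} with $r<1$, and let
$a>\alpha_*(r)$. Put $\epsilon=(\kappa+2)/\log d$ and
$\Lambda=\exp(d^a)$. The parameters can be chosen so that, for all
sufficiently large $d$, every district and every effect vector,
\begin{equation}
 |W^{(i)}|\le\Lambda,\qquad
 \one\{i\in\mathcal H_0\}-\epsilon\le\E W^{(i)}
 \le\one\{i\notin\mathcal H_\mu\}+\epsilon.
 \label{eq:sandwich}
\end{equation}
\end{proposition}

Equation~\eqref{eq:critical} has the following informal explanation.
Weights of size $\exp(d^a)$ allow intersections of about $d^a$ events,
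and hence $s\approx d^{2a}$. Screening must then notice a fraction
$d^{2a-1}$ of large coordinates, with error probability about
$\exp(-d^a)$. This is comparable to achieving constant error probability
from $n=d^{1-a}$ observations. Setting $n^{-B(x_a)}=d^{2a-1}$ gives
\eqref{eq:critical}.

\subsection{The selection rule}
\label{sec:rule}

Take any ranking of the districts that is independent of the weights, and
let $S_l$ contain its first $l$ districts. We estimate the FDP of $S_l$
by
\begin{equation}
 \widehat{\FDP}(l)=\epsilon+\frac1l
 \Bigl(\Lambda\sqrt{m/\epsilon}+\sum_{i\in S_l}W^{(i)}\Bigr).
 \label{eq:fdphat}
\end{equation}

\begin{algorithm}[H]
\caption{Selection with control weights}
\label{alg:selection}
\begin{algorithmic}[1]
\Require Pairs $(X^{(i)},\Sigma^{(i)})$, a margin $\mu$, an independent
ranking, and a level $q>\epsilon$.
\Ensure Selected set $\widehat S$.
\State Compute the weights \eqref{eq:weight} and the estimates
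\eqref{eq:fdphat}.
\State Choose $\widehat l\in\{1,\ldots,m\}$ by any rule, which may use
the data.
\State Return $S_{\widehat l}$ with probability
$(q-\epsilon)/\{\widehat{\FDP}(\widehat l)\vee(q-\epsilon)\}$, and
$\varnothing$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:fdr}
Suppose that the weights are independent and satisfy
\eqref{eq:sandwich}, with $0<\epsilon<q$. Then
Algorithm~\ref{alg:selection} is valid for every $m$. Moreover, with
probability at least $1-\epsilon$, simultaneously for all $l$,
\begin{equation}
 \FDP(S_l)\le\widehat{\FDP}(l)\le
 \frac{|S_l\setminus\mathcal H_\mu|}{l}+2\epsilon
 +\frac{2\Lambda\sqrt{m/\epsilon}}{l}.
 \label{eq:fdp-bounds}
\end{equation}
\end{theorem}

When $\epsilon\to0$ and $m\epsilon/\Lambda^2\to\infty$, the rule can
therefore report any leading set of size proportional to $m$ in which the
fraction outside $\mathcal H_\mu$ stays below $q$ by a fixed amount. The
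ranking may come from covariates. It may also come from an empirical
Bayes fit to one part of a Gaussian data fission \citep{leiner2025}, with
the weights computed from the other part. Fission reduces the margin by a
constant factor, which leaves the exponent $1/2$ for fixed $\mu$
unchanged.

\section{The phase transition}
\label{sec:optimality}

Our main theorem shows that the exponent in
Proposition~\ref{prop:weights} cannot be improved by any method.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:model}, with known covariance matrices having at most
$w$ nonzero off-diagonal entries per row, and assume \eqref{eq:regime}.
Let $w$ and $q,\pi_1\in(0,1)$ be fixed.
\begin{enumerate}
\item[(i)] If $r<1$ and $\log m\le d^\alpha$ for some fixed
$\alpha<\alpha_*(r)$, then $\mathcal P_{m,d}\to q$. In fact, there are
independent priors on the effect vectors under which
$\E|\mathcal H_\mu|/m\to1$, while $\E|\widehat S|/m\le q+o(1)$ uniformly
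over valid procedures.
\item[(ii)] If $r<1$ and $\log m\ge d^\alpha$ for some fixed
$\alpha>\alpha_*(r)$, then
\[
 \mathcal P_{m,d}\to\min\Bigl\{1,\frac q{1-\pi_1}\Bigr\}.
\]
Algorithm~\ref{alg:selection} with $\widehat l=m$ attains this limit.
\item[(iii)] If $r>1$, then $\mathcal P_{m,d}\to1$ for every sequence
$m$. BH applied to the conjunction $p$-values attains this limit.
\end{enumerate}
\end{theorem}

Part (i) concerns calibration rather than ranking. Under its priors
almost every district is persistent, and selecting all of them would have
vanishing FDR. Yet a valid procedure selects on average a fraction at
most $q+o(1)$, even if it is designed with full knowledge of those
priors. The data cannot be distinguished from those of a population in
which almost every district is null. In particular, if
$\log m\le d^{o(1)}$, then the threshold $\sqrt{2\log d}$ of conjunction
BH is minimax sharp. This covers every $m$ that is polynomial in $d$.

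The limit in part (ii) is the oracle benchmark. Suppose that the effects
are drawn from a known prior giving probability at least $\pi_1$ to
persistence with margin $\mu$. Selecting everything with probability
$\min\{1,q/(1-\pi_1)\}$ then controls the FDR under that prior. The proof
of (ii) shows that knowledge of the prior cannot guarantee more. If
$q>1-\pi_1$, the limit is one, and with probability tending to one the
last step of the algorithm involves no randomization. Otherwise that step
is randomized, as optimal FDR rules can be in the two-group model
\citep{nie2023}.

Attaining (ii) requires selecting districts with some negative observed
changes. If all standardized changes equal $\mu$ and $r<1$, then all
observed changes in a district are positive with probability at most
$\Phi(\mu)^{d/\kappa}\to0$, where $\Phi$ is the standard normal
distribution function. The mirror procedure of \citet{gang2026} selects
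only such districts. Its worst-case power therefore tends to zero for
every $r<1$, whatever the scores and however large $m$ is.

\section{Discussion}
\label{sec:discussion}

We have found the exponent of the number of districts at which pooling
improves worst-case power for a long union null. In the model of
Section~\ref{sec:formulation}, with a fixed margin, that number is
$\exp(d^{1/2+o(1)})$. It is far smaller than a Cartesian grid in $d$
dimensions, but it exceeds every polynomial in $d$. A simpler working
model for the trajectories can reduce computation. It cannot remove this
requirement on the sample size, because Theorem~\ref{thm:main}(i) applies
to every valid procedure.

The results have several limitations. They are asymptotic in $d$, and the
weights are designed to attain an exponent. We do not propose them as a
replacement for the mirror procedure at $d=3$. The lower bound is a
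worst-case statement, and particular populations may be easier. We have
not treated $\pi_1=1$, $r=1$, or the window
$\log m=d^{\alpha_*(r)+o(1)}$. For $0<r<1/8$, we have a variational
formula and the bounds \eqref{eq:exponent-bounds}, but no closed form.
Margins that tend to zero and dense covariance matrices are natural next
cases.

\appendix
\section{Proofs}
\label{app:proofs}

The letters $c$ and $C$ denote positive constants that may change from
line to line and do not depend on $n$, $d$ or $m$. Square roots of
complex numbers are principal.

\subsection{Proof of Proposition~\ref{prop:exponent}}

\begin{proof}
\emph{Step 1. Regularity of $V$.}
The zero function is admissible, so $0\le V\le\psi$ and $V=0$ on $\R_-$.
The function $(4/\pi)\re\arctan\sqrt z$ is harmonic on the unit disc slit
along $\R_-$. Its boundary values are one on the circle and zero on the
slit. Let $v$ be admissible and $z_0\in\R_-$. Since $v\le1$ on the unit
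disc about $z_0$, the maximum principle gives
$v(z_0+\omega)\le C|\omega|^{1/2}$ for $|\omega|\le1/2$. Also, $\log\psi$
is $1$-Lipschitz. Hence
$z\mapsto e^{-|\omega|}\{v(z+\omega)-C|\omega|^{1/2}\}$ is admissible,
and
\begin{equation}
 V(z+\omega)\le e^{|\omega|}V(z)+C|\omega|^{1/2},
 \qquad z\in\C,\ |\omega|\le1/2.
 \label{eq:holder}
\end{equation}
Thus $V$ is continuous. It inherits the submean inequality from the
admissible functions, so it is subharmonic. For $t\ge0$, the function
$v(\cdot-t)$ is admissible, so $V$ is nondecreasing on $\R$.

\emph{Step 2. Values of $V$.}
For $1/\sqrt3\le x\le1$, put $\beta_1=(1-x^2)/\sqrt x$ and
$\beta_2=(3x^2-1)/(2x)$. Both are nonnegative. The function
$v(z)=\re(\beta_1\sqrt z+\beta_2z)$ is subharmonic and nonpositive on
$\R_-$. With $u=\dist(z)$, we have $v(z)\le\beta_1\sqrt u+\beta_2u$. This
concave function of $u$ is tangent to $(1+u^2)/2$ at $u=x$. Therefore $v$
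is admissible and
\begin{equation}
 V(x)=(1+x^2)/2,\qquad 1/\sqrt3\le x\le1.
 \label{eq:contact}
\end{equation}
Taking $x=1/\sqrt3$ shows that $c_0\re\sqrt z$ is admissible, where
$c_0=2\cdot3^{-3/4}$. In particular,
\begin{equation}
 \re\sqrt z\le2\psi(z),\qquad z\in\C.
 \label{eq:sqrt}
\end{equation}
On the disc $|z|\le1/\sqrt3$ we have $\psi\le2/3$. The maximum principle
on this slit disc gives $V(x)\le(2/3)(4/\pi)\arctan(3^{1/4}\sqrt x)$.
Consequently,
\begin{equation}
 c_0\sqrt x\le V(x)\le(4/\pi)c_0\sqrt x,\qquad 0\le x\le1/\sqrt3.
 \label{eq:V-bounds}
\end{equation}

\emph{Step 3. The critical equation.}
By Step 1 and \eqref{eq:contact}, $B$ is continuous and nondecreasing. As
$a$ goes from $0$ to $1/2$, the left side of \eqref{eq:critical}
decreases strictly from one to zero. The right side is nonnegative,
nondecreasing, and less than one at $a=0$. This proves existence,
uniqueness and the stated ordering. The solution equals $1/2$ exactly
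when $r=0$.

If $1/\sqrt3\le x_a\le1/\sqrt2$, the equation reads $r=(1-3a)/2$. If
$1/\sqrt2\le x_a<\sqrt2$, it reads $\sqrt r=\sqrt{1-a}-\sqrt a$. These
ranges correspond to $1/8\le r\le1/5$ and $1/5\le r<1$, and solving for
$a$ gives the two formulas. If $r<1/8$, then $B(x_{1/4})<2/3$, so
$\alpha_*(r)>1/4$. At the solution we then have $B(x_a)<2/3$, and hence
$x_a<1/\sqrt3$. Raising \eqref{eq:V-bounds} to the fourth power gives
\eqref{eq:exponent-bounds}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}

Write $L=\log n$. Both parts use the entire function
$Q(z)=\sinh\sqrt z/\sqrt z$. It is real on $\R$, at least one on
$[0,\infty)$, and satisfies
\begin{equation}
 |Q(z)|\le Ce^{\re\sqrt z}(1+|z|)^{-1/2}.
 \label{eq:Q}
\end{equation}
We also use the following case of
\citet[Theorem~4.4.2]{hormander1990}, with integrals taken with respect
to area. If $\varphi$ is subharmonic on $\C$ and
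$\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution
with
\[
 \int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}.
\]

\begin{proof}[Proof of part (a)]
Fix $\delta\in(0,1/6)$ with $(1-6\delta)B(x)>b$. We construct an entire
function, estimate it without bias, and then truncate the estimator.

\emph{Step 1. An entire function.}
Put $\varphi=(1-6\delta)LV$. Consider the Hilbert space of entire
functions with
$\|g\|^2=\int|g|^2e^{-\varphi}(1+|z|^2)^{-3}<\infty$. For an orthonormal
basis $(e_j)$, let
\[
 K(z)=\sum_j|e_j(z)|^2=\sup_{\|g\|\le1}|g(z)|^2.
\]
The submean inequality for $|g|^2$ on a disc of radius $L^{-2}$, together
with \eqref{eq:holder}, gives for large $n$
\begin{equation}
 K(z)\le CL^4(1+|z|)^6e^{(1-5\delta)LV(z)}.
 \label{eq:K-upper}
\end{equation}

For a lower bound, fix $z_0\in[0,1]$. By \eqref{eq:holder},
$\varphi\ge\varphi(z_0)-C$ on the disc of radius $L^{-2}$ about $z_0$.
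Let $\chi$ be a smooth cutoff supported in this disc, equal to one on the
concentric disc of half the radius, with $0\le\chi\le1$ and
$|\nabla\chi|\le CL^2$. The function $f=\bar\partial\chi/(z-z_0)$
satisfies $\int|f|^2e^{-\varphi}\le CL^4e^{-\varphi(z_0)}$. Let $v$ be
H\"ormander's solution, which is holomorphic near $z_0$. Then
$g=\chi-(z-z_0)v$ is entire, $g(z_0)=1$, and
$\|g\|^2\le CL^4e^{-\varphi(z_0)}$. Hence
$K(z_0)\ge cL^{-4}e^{\varphi(z_0)}$.

The series $P(z)=\sum_je_j(z)\overline{e_j(\bar z)}$ converges with
locally bounded partial sums, so $P$ is entire. It equals $K$ on $\R$,
and $|P(z)|^2\le K(z)K(\bar z)$. Define
$h(\sqrt Lz)=cL^{-4}P(z)Q(z)^{12}$ with $c$ small enough. By
\eqref{eq:sqrt}, \eqref{eq:Q} and \eqref{eq:K-upper}, for large $n$,
\begin{equation}
 \begin{gathered}
 h\ge0\ \text{on }\R,\qquad h\le1\ \text{on }\R_-,\qquad
 |h(\sqrt Lz)|\le e^{(1-4\delta)L\psi(z)}\quad(z\in\C),\\
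 h(\sqrt Lz)\ge cL^{-8}n^{(1-6\delta)V(z)}\quad(0\le z\le1).
 \end{gathered}
 \label{eq:h}
\end{equation}

\emph{Step 2. An unbiased estimator.}
Let $u(y)=\E h(y+\mathrm iZ')$, where $Z'$ is standard normal and
independent of $Z$. This function is real. The law of $Z+\mathrm iZ'$ is
rotation invariant, so the mean value property gives
$\E u(\theta+Z)=h(\theta)$. The growth bound in \eqref{eq:h} makes these
integrals absolutely convergent. It also allows a shift of contour: for
every real $y_0$,
\[
 u(y)=\frac1{\sqrt{2\pi}}\int_\R h(y_0+\mathrm iv)\,
 e^{(y_0+\mathrm iv-y)^2/2}\,dv.
\]
Take $y_0=y$ for $y\le0$ and $y_0=y/2$ for $y>0$. With $y_+=y\vee0$, this
yields
\begin{equation}
 |u(y)|\le Cn^{1/2-2\delta}e^{y_+^2/4}.
 \label{eq:u}
\end{equation}

\emph{Step 3. Truncation.}
Put $t=\sqrt{2L}$ and define
\[
 g(y)=t^{-1}e^{\min(y_+,t)^2/2},\qquad
 \bar g(\theta)=\E g(\theta+Z),\qquad
 U(y)=\tfrac13\bigl[u(y)\one\{y\le t\}+g(y)\bigr].
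\]
The function $\bar g$ is nondecreasing, and $\bar g(0)\le1$ for large
$n$. On $[t-1/t,t+1/t]$ we have $g\ge n/(et)$. Also,
$\phi(y+v)+\phi(y-v)\ge2e^{-v^2/2}\phi(y)$ for all real $y$ and $v$.
Therefore
\begin{equation}
 \bar g(\theta)\ge cL^{-1}n\,\phi(t-\theta),\qquad\theta\in\R.
 \label{eq:gbar}
\end{equation}

Let $\omega(y)=e^{y_+^2/4}\phi(y-\theta)$. Differentiating $\log\omega$
shows that $\omega(y)\le\omega(t)e^{-(y-t)^2/4}$ in two cases: for
$y>t$ when $\theta\le t/2$, and for $y\le t$ when $\theta>t/2$. In either
case, \eqref{eq:u} bounds the integral of $|u(y)|\phi(y-\theta)$ over the
indicated range by $Cn^{1-2\delta}\phi(t-\theta)$. By \eqref{eq:gbar},
this is at most $\bar g(\theta)/2$ for large $n$, uniformly in $\theta$.
It follows that
\begin{equation}
 3M(\theta)\ge h(\theta)\one\{\theta\le t/2\}+\bar g(\theta)/2,
 \qquad\theta\in\R,
 \label{eq:M-lower}
\end{equation}
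and that $3M(\theta)\le h(\theta)+3\bar g(\theta)/2\le3$ for
$\theta\le0$.

Next, $g\le n/t$, and \eqref{eq:u} gives
$u(y)^2\one\{y\le t\}\le Ctn^{1-4\delta}g(y)$. Hence $U^2\le ng/6$ for
large $n$. This proves $|U|\le n$ and, with \eqref{eq:M-lower}, the
second moment bound.

Finally, for $t/2\le\theta\le t$, the right side of \eqref{eq:gbar} is a
constant times $L^{-1}n^{B(\theta/\sqrt L)}$. Combining this with
\eqref{eq:h}, \eqref{eq:M-lower} and the monotonicity of $\bar g$, we
obtain $M(\theta)\ge cL^{-8}n^{(1-6\delta)B(\theta/\sqrt L)}$ for all
$\theta\ge0$. For $\theta\ge x\sqrt L$ and large $n$, this exceeds $n^b$.
\end{proof}

\begin{proof}[Proof of part (b)]
Write $\theta_1=x\sqrt L$. Since $B(x)<b<1$, we have $x<\sqrt2$.

\emph{Case 1: $x>1/\sqrt2$.}
Take $G=\delta_0$ and $H=(1-n^{-b})\delta_0+n^{-b}\delta_{\theta_1}$. Put
$\beta=\sqrt2/x\in(1,2)$. Since $\min(|\rho|,\rho^2)\le|\rho|^\beta$,
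\[
 \mathsf D(H,G)\le n^{-\beta b}\,
 \E\bigl|e^{\theta_1Z-\theta_1^2/2}-1\bigr|^\beta
 \le2n^{-\beta b+\beta(\beta-1)x^2/2}
 =2n^{-1-\beta\{b-B(x)\}}.
\]
This is at most $1/n$ for large $n$.

\emph{Case 2: $x\le1/\sqrt2$.}
Let $G_0=\sum_{j\ge0}\delta_{-j}/\{(j+1)(j+2)\}$, and work in the real
Hilbert space $L^2(f_{G_0})$. For $u$ in this space, the function
$h_u(z)=\int u(y)\phi(y-z)\,dy$ is entire. The Cauchy--Schwarz inequality
under $\Normal(-j,1)$ gives $|h_u(z)|\le(j+2)\|u\|e^{|z+j|^2/2}$.
Choosing the atom $-j$ nearest to $z$ yields
\[
 |h_u(z)|\le C(1+|z|)\|u\|e^{\dist(z)^2/2}.
\]
Suppose that $\|u\|\le\sqrt n$ and $|h_u|\le1$ on $\R_-$. By
\eqref{eq:sqrt} and \eqref{eq:Q}, for a large enough constant $C_1\ge1$,
the function
\[
 z\longmapsto\frac{\log\{|h_u(\sqrt Lz)Q(\sqrt Lz)^2|/C_1\}}{L+4L^{1/4}}
\]
is admissible, unless $h_u\equiv0$. Its value at $x$ is therefore at most
$V(x)$. By homogeneity, every $u$ satisfies
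\begin{equation}
 |h_u(\theta_1)|\le A_0\Bigl(\sup_{\R_-}|h_u|+\frac{\|u\|}{\sqrt n}\Bigr),
 \qquad A_0=C_1e^{(L+4L^{1/4})V(x)}=n^{B(x)+o(1)}.
 \label{eq:dual}
\end{equation}

Let $e_\theta=\phi(\cdot-\theta)/f_{G_0}$, so that
$\langle u,e_\theta\rangle=h_u(\theta)$. Let $\mathcal K$ consist of the
vectors $\int e_\theta\,d\nu(\theta)+g$, where $\nu$ is a finitely
supported signed measure on $\R_-$ with total variation $\|\nu\|\le1$,
and $\|g\|\le n^{-1/2}$. This set is convex and symmetric, and it
contains a ball about zero. Its support function is the expression in
parentheses in \eqref{eq:dual}. By the separation theorem,
$e_{\theta_1}/A_0\in\overline{\mathcal K}\subseteq2\mathcal K$. Thus
\[
 e_{\theta_1}=\int e_\theta\,d\nu(\theta)+g,\qquad
 \|\nu\|\le2A_0,\quad\|g\|\le2A_0n^{-1/2}.
\]
Replace $\nu$ by $\nu+\langle g,1\rangle G_0$ and $g$ by
$g-\langle g,1\rangle$. The identity and the bound on $\|g\|$ are
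preserved. Now $\|\nu\|\le4A_0$, and integration against $f_{G_0}$ gives
$\nu(\R_-)=1$.

Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition, put
$\lambda=1/(8A_0)$, and define
\[
 G=(1-\lambda\|\nu_+\|)G_0+\lambda\nu_+,\qquad
 H=(1-\lambda\|\nu_+\|)G_0+\lambda\nu_-+\lambda\delta_{\theta_1}.
\]
These are probability measures, with $f_G\ge f_{G_0}/2$ and
$f_H-f_G=\lambda gf_{G_0}$. Hence
$\mathsf D(H,G)\le2\lambda^2\|g\|^2\le1/n$. Finally,
$\lambda\ge n^{-b}$ for large $n$, by \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}
\label{app:weights}

\begin{proof}
\emph{Step 1. Parameters.}
If $r=0$, take $\mu'=0$ and $s=d$, and put $a'=1/2<a$.

If $r>0$, we may decrease $a$ so that $\alpha_*(r)<a<1/2$. By
Proposition~\ref{prop:exponent}, there are $x\in(0,x_a)$ and
$a'\in(0,a)$ such that $b=(1-2a')/(1-a)<B(x)$. Set
\[
 n=d^{1-a},\qquad A=n^b=d^{1-2a'},\qquad
 \mu'=x\sqrt{\log n},\qquad s=32d/A,
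\]
and take $U$ from Lemma~\ref{lem:scalar}(a). Since
$\mu/\sqrt{\log n}\to x_a$, we have $\mu-\mu'\to\infty$.

In both cases, $\mu-\mu'$ is bounded away from zero, $k=d^{a'+o(1)}$, and
$k\le s$ for large $d$.

\emph{Step 2. Unbiasedness and the size of the weights.}
We have $\int(\sin v/v)^{2\ell}dv\ge2(4/5)^{2\ell}$. For $\ell\ge3$, the
integral over $|v|\ge4$ is at most $2\cdot4^{-2\ell}$. Thus
$\Prob(|\zeta|\ge4)\le(5/16)^{2\ell}\le d^{-2}$, and
\begin{equation}
 F\le d^{-2}\ \text{on }(-\infty,\mu'],\qquad
 F\ge1-d^{-2}\ \text{on }[\mu,\infty).
 \label{eq:F}
\end{equation}
The function $F$ takes values in $[0,1]$ on $\R$ and is entire of
exponential type $\Omega=16\ell/(\mu-\mu')=O(\log d)$. Bernstein's
inequality \citep[Theorem~11.1.2]{boas1954} therefore bounds its $l$th
derivative on $\R$ by $\Omega^l$. Since
$\sum_{j,j'\in I}|\Gamma_{jj'}|\le\kappa|I|$, the series defining
$\widehat F_I$ converges uniformly. Each partial derivative of
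$\widehat F_I$ of order $l\ge0$ is bounded by
$\Omega^le^{\kappa|I|\Omega^2/2}$. We may thus integrate its Taylor
series about $\theta$ term by term, which gives
\[
 \E\widehat F_I(Y)=(e^{\mathcal L}\widehat F_I)(\theta)=F_I(\theta).
\]
Note that $\widehat F_I$ depends only on the coordinates in $I$.

The polynomial in \eqref{eq:fejer} satisfies
\begin{equation}
 p(0)=1,\qquad 0\le p(t)\le\frac s{k^2t}\le\eta\quad(1\le t\le s),\qquad
 |p(t)|\le e^{4kt/s}\quad(t\ge s).
 \label{eq:p}
\end{equation}
For the last bound, write $t=s\sin^2v$ with $v$ complex. The ratio
$\sin kv/(k\sin v)$ is an average of powers $e^{\mathrm ijv}$ with
$|j|<k$, and $|e^{\pm\mathrm iv}|\le|\cos v|+|\sin v|\le2\sqrt{t/s}$.
Hence $|p(t)|\le(4t/s)^k\le e^{4kt/s}$.

The coefficient $c_l$ is the $l$th forward difference of $p$ at zero, so
$|c_l|\le2^l$. Consequently, for large $d$,
\[
 |W|\le1+\sum_{l<k}\bigl(2de^{\kappa\Omega^2/2}\bigr)^l
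 \le\exp(Ck\log^2d)\le\exp(d^a).
\]

\emph{Step 3. A formula for the mean.}
Introduce independent variables
$\xi_j\sim\operatorname{Bernoulli}\{F(\theta_j)\}$, independent of $Y$
and $\mathcal E$. Let $R=\sum_{j=1}^d\xi_j$ and $R_J=\sum_{j\in J}\xi_j$.
Given $\mathcal E$, the expectation of $\binom{R_J}{l}$ is the sum of
$F_I(\theta)$ over the sets $I\subseteq J$ of size $l$. Also, given
$\mathcal E$, the vectors $Y_{\mathcal E}$ and $Y_J$ are independent.
Hence
\begin{equation}
 1-\E W=\E\{Tp(R_J)\}=E_1+E_2,
 \label{eq:mean}
\end{equation}
where $E_1=\E[Tp(R_J)\one\{R_J\le s\}]$ and
$E_2=\E[Tp(R_J)\one\{R_J>s\}]$. By \eqref{eq:p}, $0\le E_1\le1$.

\emph{Step 4. Screening makes $E_2$ negligible.}
If $r=0$, then $s=d$ and $E_2=0$. Suppose that $r>0$. Put
\[
 N=\sum_jM(\theta_j),\qquad \gamma=\frac\eta{\kappa n},\qquad
 U_j=\one\{j\in\mathcal E\}U(Y_j).
\]
Then $\gamma d=d^{a+o(1)}$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$,
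Lemma~\ref{lem:scalar}(a) gives
$\E e^{-U_j/(2n)}\le\exp\{-\eta M(\theta_j)/(4n)\}$. H\"older's
inequality over the $\kappa$ classes of independent coordinates then
gives $\E\exp\{-\sum_jU_j/(2\kappa n)\}\le e^{-\gamma N/4}$. By Markov's
inequality,
\begin{equation}
 \Prob(T=1)\le e^{\gamma d-\gamma N/4}.
 \label{eq:screen}
\end{equation}

Let $\tau=\gamma A/16$. We have $\tau\le1/16$ because $A\le n$, and
$\tau s=2\gamma d$. Since $a'<a$, we also have $4k/s\le\tau$ for large
$d$. Each coordinate with $\theta_j\ge\mu'$ contributes at least $A$ to
$N$, so \eqref{eq:F} gives $\E R\le N/A+1$. Using $e^{2\tau}-1\le4\tau$,
we obtain
\begin{equation}
 \E[e^{\tau R}\one\{R>s\}]\le e^{-\tau s}\E e^{2\tau R}
 \le e^{-\tau s+4\tau\E R}\le2e^{-2\gamma d+\gamma N/4}.
 \label{eq:growth}
\end{equation}
Now $R_J\le R$, and $R$ is independent of $T$. By \eqref{eq:p}, $|E_2|$
is at most the product of the bounds in \eqref{eq:screen} and
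\eqref{eq:growth}. The terms in $N$ cancel, and
\[
 |E_2|\le2e^{-\gamma d}=o(\eta),\qquad\text{uniformly in }\theta\in\R^d.
\]

\emph{Step 5. Null and persistent districts.}
Suppose that $\theta_j\ge\mu$ for some $j$. Then
$\Prob(j\notin J)\le\kappa\eta$ and $\Prob(\xi_j=0)\le d^{-2}$. By
\eqref{eq:p},
\[
 E_1\le\eta+\Prob(R_J=0)\le(\kappa+1)\eta+d^{-2}.
\]
Suppose instead that all $\theta_j\le0$. Then $\Prob(R>0)\le1/d$. If
screening is used, $N\le d$, so $\sum_jU_j$ has mean at most $\eta d$ and
variance at most $\kappa n\eta d$. Chebyshev's inequality gives
$\Prob(T=0)\le1/(\gamma d)$. Therefore
$E_1\ge\Prob(T=1,R=0)\ge1-o(\eta)$. Together with \eqref{eq:mean} and
$0\le E_1\le1$, these bounds prove \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}

\begin{proof}
Condition on the ranking. The weights are independent, with variances at
most $\Lambda^2$. By Kolmogorov's maximal inequality, with probability at
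least $1-\epsilon$,
\[
 \max_l\Bigl|\sum_{i\in S_l}(W^{(i)}-\E W^{(i)})\Bigr|
 \le\Lambda\sqrt{m/\epsilon}.
\]
On this event, \eqref{eq:sandwich} implies \eqref{eq:fdp-bounds}. The
expected FDP over the final randomization is then at most $q-\epsilon$,
whatever the value of $\widehat l$. The complementary event contributes
at most $\epsilon$ to the FDR.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Assume $r<1$ in Steps 1--4. We use a family of priors indexed by
$t\in[0,1]$, and we draw $t$ separately for each district.

\emph{Step 1. A family of priors.}
Fix $a\in(0,\alpha_*(r))$. By Proposition~\ref{prop:exponent}, there are
$x>x_a$ and $a'\in(a,1/2)$ such that $b=(1-2a')/(1-a)>B(x)$. Apply
Lemma~\ref{lem:scalar}(b) with $n=d^{1-a}$. Since $x\sqrt{\log n}\ge\mu$
for large $d$, it provides $G$ on $\R_-$ and $H$ with
\[
 H([\mu,\infty))\ge d^{2a'-1},\qquad
 \mathsf D:=\mathsf D(H,G)\le d^{a-1}.
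\]
In each district, choose a set $J_0$ of $d'=\lceil d/\kappa\rceil$
independent coordinates. Given $t$, draw $\theta_j$ independently from
$(1-t)G+tH$ for $j\in J_0$, and from the uniform distribution on
$[-md^2,0]$ for $j\notin J_0$. Membership in $\mathcal H_0$ and in
$\mathcal H_\mu$ depends only on $\theta_{J_0}$.

A shift by $v$ changes this uniform distribution by at most $|v|/(md^2)$
in total variation. Replacing all observations outside the sets $J_0$ by
their means therefore changes the joint law of the data, the indices $t$
and the vectors $\theta_{J_0}$ by at most $1/d$. After this replacement,
those observations are independent of everything else. At a cost of
$o(1)$ in FDR and power, we may thus assume that only $Y_{J_0}$ is
observed. Its density given $t$ is
\[
 P_t(y)=\prod_{j=1}^{d'}f_G(y_j)\{1+t\rho(y_j)\},\qquad\rho=f_H/f_G-1.
\]
A district with $t=0$ lies in $\mathcal H_\mu$. Put $t_0=d^{-2a'}\log d$.
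A district with $t\ge t_0$ is null with probability at least
$1-\exp(-d't_0d^{2a'-1})\ge1-d^{-1/\kappa}$.

\emph{Step 2. Two nearly identical mixtures.}
Let $k=\lfloor d^{a'}/\log d\rfloor$. By the extremal property of the
Chebyshev polynomials, every real polynomial $g$ of degree at most $k$
satisfies
\[
 |g(0)|\le C_k\max_{[t_0,1]}|g|,\qquad
 C_k=\cosh\bigl(2k\operatorname{artanh}\sqrt{t_0}\bigr).
\]
Here $C_k\to1$, because $k\sqrt{t_0}\to0$. By the Hahn--Banach and Riesz
theorems, there is a signed measure $\nu$ on $[t_0,1]$ with
$\|\nu\|\le C_k$ and $\int g\,d\nu=g(0)$ for all such $g$. Define
\[
 \Pi_0=\frac{\delta_0+\nu_-}{\|\nu_+\|},\qquad
 \Pi_1=\frac{\nu_+}{\|\nu_+\|}.
\]
These are probability measures with the same first $k$ moments. Moreover,
$\Pi_0(\{0\})\ge1/C_k\to1$, and $\Pi_1$ is supported on $[t_0,1]$.

For complex $z$, we have $|1+z|\le1+\re z+2\min(|z|,|z|^2)$. Since
$\int\rho f_G=0$, it follows that for complex $t$ with $|t|=2$,
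\[
 \int|P_t|\le(1+8\mathsf D)^{d'}\le\exp(8d^a).
\]
By Cauchy's formula, the coefficient of $t^l$ in the polynomial $P_t$ has
$L^1$ norm at most $2^{-l}\exp(8d^a)$. The terms with $l\le k$ cancel
between the two mixtures, so
\begin{equation}
 \Bigl\|\int P_t\,d\Pi_0(t)-\int P_t\,d\Pi_1(t)\Bigr\|_{L^1}
 \le2^{-k}\exp(8d^a).
 \label{eq:mixtures}
\end{equation}

\emph{Step 3. Proof of (i).}
Choose $a>\alpha$ in Step 1. For $j=0,1$, let $\E_j$ denote expectation
when the districts draw their indices independently from $\Pi_j$. Since
$\log m\le d^a=o(k)$, \eqref{eq:mixtures} shows that the total variation
distance between the two laws of the full data tends to zero.

For any set, $\FDP(\widehat S)\ge|\widehat S\cap\mathcal H_0|/m$. Also,
$\E_1|\mathcal H_0|/m\to1$. Every valid procedure therefore satisfies
\[
 \frac{\E_0|\widehat S|}m\le\frac{\E_1|\widehat S|}m+o(1)
 \le\E_1\FDP(\widehat S)+o(1)\le q+o(1).
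\]
On the other hand, $\E_0|\mathcal H_\mu|/m\ge\Pi_0(\{0\})\to1$. This
proves the assertion about priors. It also shows that
$|\mathcal H_\mu|\ge\pi_1m$ with probability tending to one. On that
event,
\[
 \frac{|\widehat S\cap\mathcal H_\mu|}{|\mathcal H_\mu|}
 \le\frac{|\widehat S|}m+1-\frac{|\mathcal H_\mu|}m.
\]
The infimum in \eqref{eq:minimax} is at most the average power
conditional on that event, which is at most $q+o(1)$. Since
$\mathcal P_{m,d}\ge q$, part (i) follows.

\emph{Step 4. Proof of (ii).}
Apply Proposition~\ref{prop:weights} with an exponent strictly between
$\alpha_*(r)$ and $\alpha$. Then $\epsilon\to0$ and
$\Lambda/\sqrt{m\epsilon}\to0$. By Theorem~\ref{thm:fdr},
Algorithm~\ref{alg:selection} with $\widehat l=m$ is valid for large $d$.
If $|\mathcal H_\mu|\ge\pi_1m$, then \eqref{eq:fdp-bounds} gives
$\widehat{\FDP}(m)\le1-\pi_1+o(1)$ with probability at least
$1-\epsilon$. The power is therefore at least
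$\min\{1,q/(1-\pi_1)\}-o(1)$, uniformly over such configurations.

For the converse, fix $\pi'\in(\pi_1,1)$ and use the priors of Step 1.
Independently across districts, let $t^{(i)}=0$ with probability $\pi'$
and $t^{(i)}=t_0$ otherwise. For $v\ge-1$, we have
$(\sqrt{1+v}-1)^2\le\min(|v|,v^2)$. Subadditivity of the squared
Hellinger distance over products gives
\[
 \int\bigl(\sqrt{P_{t_0}}-\sqrt{P_0}\bigr)^2\le d't_0\mathsf D
 \le d^{a-2a'}\log d\to0.
\]
Consequently, uniformly in $i$ and in the procedure,
\[
 \Prob(i\in\widehat S\cap\mathcal H_0\mid t^{(i)}=t_0)
 \ge\Prob(i\in\widehat S\mid t^{(i)}=0)-o(1).
\]
Let $\beta$ be the average over $i$ of
$\Prob(i\in\widehat S\mid t^{(i)}=0)$. FDR control under this one prior
gives
\[
 q+o(1)\ge\E|\widehat S\cap\mathcal H_0|/m\ge(1-\pi')\beta-o(1).
\]
Here $m\to\infty$, and $\mathcal H_\mu$ differs from $\{i:t^{(i)}=0\}$ by
$o_p(m)$ districts. Thus $|\mathcal H_\mu|/m\to\pi'>\pi_1$ in
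probability, and the average power is $\beta+o(1)$. It follows that
$\limsup\mathcal P_{m,d}\le q/(1-\pi')$. Letting $\pi'\downarrow\pi_1$
proves (ii).

\emph{Step 5. Proof of (iii).}
The conjunction $p$-values
$p^{(i)}=\max_j[1-\Phi\{X^{(i)}_j/(\Sigma^{(i)}_{jj})^{1/2}\}]$ are
independent, and superuniform for null districts. Hence BH is valid. Let
$z_0=\Phi^{-1}(1-q\pi_1/2)$. For $i\in\mathcal H_\mu$ and $r>1$,
\[
 \Prob(p^{(i)}>q\pi_1/2)\le d\{1-\Phi(\mu-z_0)\}\to0.
\]
By Markov's inequality, with probability tending to one at least
$\pi_1m/2$ of the $p$-values are at most $q\pi_1/2$. BH then selects
every district with such a $p$-value. Its power therefore tends to one,
uniformly over the configurations in \eqref{eq:minimax}.
\end{proof}

\end{document}
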